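\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J_\theta}
\newcommand{\U}{\mathcal U_\theta}

\begin{document}
\title{Exact Rates of Social Learning from Belief Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents who try to identify an unknown state from private signals and from samples of their neighbors' beliefs. Each agent pools her private Bayesian belief geometrically with the empirical distributions of the samples she has seen. JafariNodeh, Ajorlou and Jadbabaie \cite{JAJ} showed that this rule leads to almost sure learning under strong connectivity, positive self-confidence and collective distinguishability. We replace these assumptions by a necessary and sufficient condition, and we find the exact asymptotics of the beliefs. If agent $i$ cannot rule out a false state alone, her belief in it is asymptotic to $C_it^{-h_i}$, almost surely and in all moments. Here $h_i$ is the probability that a random walk from $i$ reaches an agent who can rule the state out before taking a self-loop. The constant $C_i$ is an explicit function of the network and of the finitely many mistakes of such agents. The worst-case learning time is doubly exponential in the number of agents. When the weights on the samples are raised to sum to one, the number of mistakes drops from a power of $t$ to an explicit power of $\log t$, and any larger sum can destroy learning. Finally, we give a sample-based rule with a finite expected number of mistakes.
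\end{abstract}

\section{Introduction and related work}

A society can be certain to reach the truth and still take too long for this to be of use. Models of social learning are therefore judged both by whether dispersed information is aggregated and by how quickly. We address both questions for agents who reveal only samples of their beliefs.

Much of the non-Bayesian literature descends from the averaging model of DeGroot \cite{DeGroot}. The work in \cite{JMST} added a stream of private signals and proved learning on strongly connected networks whose agents can jointly tell the states apart. A general theory of such rules is developed in \cite{MTJ}, and exponential rates for geometric pooling are obtained in \cite{LJS}. In these models, neighbors exchange entire belief vectors.

Several works reduce what is exchanged. Agents in \cite{KBS} send their numerical belief in one hypothesis. Agents in \cite{SM} send one bit per hypothesis and learn in finite time. In \cite{Brandl} only actions are seen and every agent can identify the state alone; the exponential rate of the slowest agent is bounded independently of the network, and strategies designed for a large known network approach the bound. Convergence rates for an urn model of declared opinions, with no private signals, are studied in \cite{TAAJ}.

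Communication by belief samples was considered in \cite{SAJ}, where the sampled version of the rule of \cite{JMST} was shown not to guarantee learning. The closest work to ours is \cite{JAJ}, which restores almost sure learning by geometric pooling of empirical distributions. Its main theorem is qualitative. Its proof gives a polynomial upper bound on false beliefs, built from shortest paths, and no lower bound. We know of no sharper result for this rule.

In this paper, we strengthen the theorem of \cite{JAJ} in two ways. Theorem~\ref{thm:01} is a zero--one law that identifies the agents who learn, on any directed network. Theorem~\ref{thm:main}, our main result, gives the exact exponent, logarithmic correction and leading constant of the false beliefs whenever all agents learn. The true exponent is at least four times the one in the proof of \cite{JAJ}. Even so, the worst-case learning time for $n$ agents is $\exp(\exp(\Theta(n)))$ (Corollary~\ref{cor:time}). Corollary~\ref{cor:rates} and Theorem~\ref{thm:fast} give two faster rules that use the same communication.

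\section{Mathematical model}

The agents are $[n]=\{1,\dots,n\}$, and the set of states $\Theta$ has $m\ge2$ elements. All probabilities are conditional on the true state $\theta^*$. In round $t\ge1$, agent $i$ receives a signal $\omega_{it}$ from a finite set, with law $l_i(\cdot|\theta^*)$. All likelihoods $l_i(\omega|\theta)$ are positive. Signal profiles are i.i.d.\ over time and may be correlated across agents. The private belief $\mu^P_{it}$ is the posterior obtained from a uniform prior, so that
\[
\Lambda_{it}(\theta):=\frac{\mu^P_{it}(\theta)}{\mu^P_{it}(\theta^*)}=\prod_{s=1}^t\frac{l_i(\omega_{is}|\theta)}{l_i(\omega_{is}|\theta^*)}.
\]

In round $t$, agent $j$ also declares a state $c_{jt}$, which is a \emph{mistake} if $c_{jt}\ne\theta^*$. Her counts and her empirical distribution are
\[
n_{jt}(\theta)=1+\sum_{s=1}^t\mathbf 1\{c_{js}=\theta\},\qquad \hat\mu_{jt}(\theta)=\frac{n_{jt}(\theta)}{t+m}.
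\]
Let $b_i\ge0$, and let $W=(w_{ij})$ be a nonnegative matrix with row sums at most one. For $t\ge0$, beliefs and actions are given by
\begin{equation}\label{eq:rule}
\mu_{it}(\theta)\propto\mu^P_{it}(\theta)^{b_i}\prod_{j=1}^n\hat\mu_{jt}(\theta)^{w_{ij}},\qquad c_{i,t+1}\sim\mu_{it}.
\end{equation}
Each sample is drawn using fresh randomness, independent of all signals. We write $\mathcal F_t$ for the history of signals and actions through round $t$.

The rule of \cite{JAJ} is the special case
\begin{equation}\label{eq:JAJ}
b_i=a_{ii},\qquad w_{ii}=0,\qquad w_{ij}=a_{ij}\quad(j\ne i),
\end{equation}
where $A=(a_{ij})$ is a stochastic matrix with positive diagonal.\footnote{In \cite{JAJ} the sample from $\mu_{it}$ carries the index $t$. We give it the index $t+1$, so that beliefs depend only on actions already taken.}

\section{Model discussion and preliminaries}

The rules of \cite{JMST,SAJ} both have the form
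\[
\mu_{i,t+1}=a_{ii}\,\mathrm{Bayes}(\mu_{it},\omega_{i,t+1})+\sum_{j\ne i}a_{ij}\nu_{jt},
\]
where $\nu_{jt}$ is the belief of $j$ in \cite{JMST} and the point mass at her sample in \cite{SAJ}. Rule \eqref{eq:rule} instead keeps private evidence apart from social evidence. As observed in \cite{JAJ}, its odds factorize:
\begin{equation}\label{eq:odds}
r_{it}(\theta):=\frac{\mu_{it}(\theta)}{\mu_{it}(\theta^*)}=\Lambda_{it}(\theta)^{b_i}\prod_jR_{jt}(\theta)^{w_{ij}},\qquad
R_{jt}(\theta):=\frac{n_{jt}(\theta)}{n_{jt}(\theta^*)}\in\Big[\frac1{t+1},\,t+1\Big].
\end{equation}
We also take from \cite{JAJ} the notion of an expert, and the plan of treating experts, true declarations and false declarations in turn. The proofs there apply Chernoff and Hoeffding bounds to an agent's successive actions, which are not independent. We use martingale inequalities instead, and rely on no result of that paper.

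\begin{definition}
Agent $i$ \emph{learns} if $\mu_{it}(\theta^*)\to1$. The set of \emph{$\theta$-experts} is
\[
\J=\{k:\ b_k>0,\ l_k(\cdot|\theta)\ne l_k(\cdot|\theta^*)\},
\]
and $\U=[n]\setminus\J$. Agent $i$ \emph{reaches} a set if some path leads from $i$ into it along edges $j\to k$ with $w_{jk}>0$. Paths of length zero are allowed.
\end{definition}

Note that $\Lambda_{it}(\theta)^{b_i}=1$ for $i\in\U$, and that $\mathcal J_{\theta^*}=\emptyset$. We will see that all agents learn exactly when
\begin{equation}\tag{R}\label{eq:R}
\text{every agent reaches $\J$, for every $\theta\ne\theta^*$.}
\end{equation}
The assumptions of \cite{JAJ} imply \eqref{eq:R}.

Assume \eqref{eq:R} and fix $\theta\ne\theta^*$. Consider the walk that moves from $j$ to $k$ with probability $w_{jk}$, is killed with probability $1-\sum_kw_{jk}$, and stops on entering $\J$. Let $Q$ be the restriction of $W$ to $\U\times\U$. By \eqref{eq:R}, the row sums of $Q^n$ are below one, so $G=(I-Q)^{-1}=\sum_{s\ge0}Q^s$ exists and is nonnegative. For $i\in\U$ and $k\in\J$, put
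\[
\eta_{ik}=\sum_{j\in\U}G_{ij}w_{jk},\qquad h_i=\sum_{k\in\J}\eta_{ik},\qquad \tau_i=\sum_{j\in\U}G_{ij},\qquad p_i=\sum_{j\in\U:\,h_j=1}G_{ij}.
\]
For the walk from $i$, $G_{ij}$ is the mean number of visits to $j$, $\eta_{ik}$ is the probability of stopping at $k$, $h_i\in(0,1]$ is the probability of reaching an expert, and $\tau_i$ is the mean lifetime. For experts we set $h_k=1$ and $\tau_k=p_k=0$. Conditioning on the first step gives, for $i\in\U$,
\begin{equation}\label{eq:harm}
h_i=(Wh)_i,\qquad \tau_i=1+(W\tau)_i,\qquad p_i=\mathbf 1\{h_i=1\}+(Wp)_i.
\end{equation}
These quantities depend on $\theta$, which we omit from the notation. Let $H$ be the largest $\tau_i$ over all $i$ and all $\theta\ne\theta^*$.

We need two standard tools. The first is a maximum principle.

\begin{lemma}\label{lem:max}
Assume \eqref{eq:R}. If $u\in\mathbb R^n$ satisfies $u_i\le g_i+(Wu)_i$ for all $i\in\U$, then
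\[
u_i\le\sum_{j\in\U}G_{ij}g_j+\sum_{k\in\J}\eta_{ik}u_k\qquad(i\in\U).
\]
The same holds with both inequalities reversed.
\end{lemma}
\begin{proof}
Move the terms $w_{ij}u_j$ with $j\in\U$ to the left, and multiply by the nonnegative matrix $G$.
\end{proof}

The second is a form of L\'evy's conditional Borel--Cantelli lemma (see \cite{Freedman}). It compares each count with
\[
N_{it}(\theta):=1+\sum_{s=0}^{t-1}\mu_{is}(\theta).
\]

\begin{lemma}\label{lem:count}
For $i\in[n]$ and $\theta\in\Theta$, let
\[
D_i^+(\theta)=\sup_t\,(n_{it}(\theta)-2N_{it}(\theta))_+,\qquad D_i^-(\theta)=\sup_t\,(N_{it}(\theta)-2n_{it}(\theta))_+.
\]
(i) For $x\ge0$, $\Prob(D_i^+(\theta)>x)\le e^{-x}$ and $\Prob(D_i^-(\theta)>x)\le e^{-x/2}$. For all $t$,
\[
(2+D_i^-(\theta))^{-1}\le n_{it}(\theta)/N_{it}(\theta)\le2+D_i^+(\theta).
\]
(ii) Almost surely, $n_{it}(\theta)-N_{it}(\theta)=O(N_{it}(\theta)^{2/3})$.
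\end{lemma}
\begin{proof}
Drop $i$ and $\theta$. Given $\mathcal F_t$, the increment $\xi_{t+1}=n_{t+1}-n_t$ is Bernoulli with mean $\mu_t$. Hence $\E[e^{\xi_{t+1}}|\mathcal F_t]\le e^{2\mu_t}$ and $\E[e^{-\xi_{t+1}}|\mathcal F_t]\le e^{-\mu_t/2}$. So $e^{n_t-2N_t}$ and $e^{N_t/2-n_t}$ are supermartingales that start below one. The maximal inequality for nonnegative supermartingales gives the tail bounds. The ratio bounds follow from $n_t,N_t\ge1$.

Since $N_{s+1}$ is $\mathcal F_s$-measurable, $Y_t=\sum_{s<t}(\xi_{s+1}-\mu_s)N_{s+1}^{-2/3}$ is a martingale, and
\[
\E Y_t^2\le\E\sum_s(N_{s+1}-N_s)N_{s+1}^{-4/3}\le\int_1^\infty x^{-4/3}\,dx=3.
\]
Thus $\sup_s|Y_s|<\infty$ almost surely. Summation by parts gives $|n_t-N_t|\le2N_t^{2/3}\sup_s|Y_s|$.
\end{proof}

\section{Main Results}

\subsection{Decay of the belief over identifiable states}

An expert declares a state that she can rule out only finitely often, as noted in \cite{JAJ}. We need a quantitative version. By the Cauchy--Schwarz inequality, there is $\gamma>0$ such that $\sum_\omega\sqrt{l_k(\omega|\theta)l_k(\omega|\theta^*)}\le e^{-\gamma}$ whenever $k\in\J$. For such pairs,
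\begin{equation}\label{eq:bhat}
\E\,\Lambda_{kt}(\theta)^{1/2}\le e^{-\gamma t}.
\end{equation}
Let $b>0$ be a lower bound on the positive $b_i$.

\begin{lemma}\label{lem:expert}
Let $T\ge0$ be the least integer such that $\Lambda_{kt}(\theta)^{b_k}\le(t+1)^{-3}$ for all $t\ge T$, all $\theta$ and all $k\in\J$. Then $\Prob(T>x)\le Cne^{-\lambda x}$, where $C,\lambda>0$ depend only on $m,\gamma,b$. For $k\in\J$,
\[
\mu_{kt}(\theta)\le r_{kt}(\theta)\le(t+1)^{-2}\quad(t\ge T),\qquad n_{k\infty}(\theta):=\lim_tn_{kt}(\theta)\le2T+6+D_k^+(\theta).
\]
\end{lemma}
\begin{proof}
By Markov's inequality and \eqref{eq:bhat}, the defining inequality fails for a given $(k,\theta,t)$ with probability at most $(t+1)^{3/(2b)}e^{-\gamma t}$. A union bound gives the tail of $T$. The bound on $r_{kt}$ follows from \eqref{eq:odds}. It implies $N_{kt}(\theta)\le T+3$ for all $t$, which gives the last claim.
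\end{proof}

\subsection{The frequency of declaring the true state}

We next show that a state against which no evidence is available never becomes rare. Condition \eqref{eq:R} is not assumed in this subsection. Call $V\subseteq[n]$ \emph{closed} if $i\in V$ and $w_{ij}>0$ imply $j\in V$.

\begin{lemma}\label{lem:floor}
Let $V$ be closed, and let $\theta\in\Theta$ satisfy $V\cap\J=\emptyset$. Then $\inf_t\mu_{it}(\theta)>0$ almost surely for every $i\in V$.
\end{lemma}
\begin{proof}
Let $i\in V$, $t\ge T$ and $\sigma_i=\sum_jw_{ij}$. Put
\[
\psi(\theta')=(1/m)^{1-\sigma_i}\prod_j\hat\mu_{jt}(\theta')^{w_{ij}}.
\]
This is a weighted geometric mean of probability vectors, so $\sum_{\theta'}\psi(\theta')\le1$ by the AM--GM inequality. We have $\mu_{it}\propto\Lambda_{it}^{b_i}\psi$, and $\Lambda_{it}(\theta')^{b_i}\le1=\Lambda_{it}(\theta)^{b_i}$ for every $\theta'$. Therefore
\begin{equation}\label{eq:floor}
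\mu_{it}(\theta)\ge\psi(\theta)\ge\min\Big\{\frac1m,\ \min_{j\in V}\hat\mu_{jt}(\theta)\Big\}.
\end{equation}
In particular $\mu_{it}(\theta)\ge1/(t+m)$, so $N_{it}(\theta)\to\infty$. Define
\[
z_t=\min\Big\{\frac1m,\ \min_{j\in V}\frac{N_{jt}(\theta)}{t+m}\Big\},\qquad
\epsilon_t=\max_{j\in V}\Big(1-\frac{n_{jt}(\theta)}{N_{jt}(\theta)}\Big)_+.
\]
By \eqref{eq:floor}, $\mu_{it}(\theta)\ge(1-\epsilon_t)z_t$. Thus $N_{i,t+1}(\theta)\ge(t+m+1-\epsilon_t)z_t$, and
\begin{equation}\label{eq:z}
z_{t+1}\ge z_t\Big(1-\frac{\epsilon_t}{t+m+1}\Big)\qquad(t\ge T).
\end{equation}
We use \eqref{eq:z} twice. First, Lemma~\ref{lem:count}(ii) gives $\epsilon_t\to0$, so $z_t\ge t^{-o(1)}$. Hence $N_{jt}(\theta)\ge t^{3/4}$ for all $j\in V$ and all large $t$. Lemma~\ref{lem:count}(ii) now gives $\epsilon_t=O(t^{-1/4})$, so $\sum_t\epsilon_t/(t+m+1)<\infty$ and $\inf_tz_t>0$. It follows that $\liminf_t\mu_{it}(\theta)>0$. Since every $\mu_{it}(\theta)$ is positive, the claim follows.
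\end{proof}

\begin{theorem}\label{thm:01}
Under \eqref{eq:rule}, an agent who reaches $\J$ for every $\theta\ne\theta^*$ learns with probability one. Every other agent learns with probability zero.
\end{theorem}
\begin{proof}
Suppose that $i$ does not reach $\J$ for some $\theta\ne\theta^*$. The agents she reaches form a closed set that contains her and avoids $\J$. By Lemma~\ref{lem:floor}, she almost surely does not learn.

For the first claim, apply Lemma~\ref{lem:floor} to $V=[n]$ and $\theta^*$. With Lemma~\ref{lem:count}(i), it gives $\inf_tn_{jt}(\theta^*)/(t+1)>0$ for all $j$. Hence, almost surely,
\[
R_{jt}(\theta)=O(N_{jt}(\theta)/t)=O(1)\qquad\text{for all $j$ and $\theta$.}
\]
Fix $\theta\ne\theta^*$. We show, by induction on the distance from $i$ to $\J$, that $\mu_{it}(\theta)=O(t^{-\epsilon})$ for some $\epsilon\in(0,1)$. Lemma~\ref{lem:expert} covers distance zero. Suppose that the bound holds for $j$, and that $i\in\U$ has $w_{ij}>0$. Then $R_{jt}(\theta)=O(t^{-\epsilon})$, and \eqref{eq:odds} gives $\mu_{it}(\theta)\le r_{it}(\theta)=O(t^{-\epsilon w_{ij}})$.
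\end{proof}

\begin{remark}\label{rem:sharp}
The bound of one on the row sums cannot be raised. Take $\epsilon>0$, two states and three agents, of whom only agent 1 is an expert. Let $w_{12}=w_{13}=1/2$, $w_{21}=w_{31}=\epsilon$ and $w_{23}=w_{32}=1+2\epsilon$. This network is strongly connected. If agents 2 and 3 have declared the false state $\theta$ in each of the first $t$ rounds, then $r_{2t}(\theta),r_{3t}(\theta)\ge(t+1)^{1+\epsilon}$ by \eqref{eq:odds}. So with probability at least $\prod_{t\ge1}(1+t^{-1-\epsilon})^{-2}>0$ they declare $\theta$ forever, and their beliefs concentrate on $\theta$.
\end{remark}

\subsection{The frequency of declaring a false state}

From now on we assume \eqref{eq:R}. For $\theta\ne\theta^*$, define the growth profile of agent $j$ by
\[
F_j(t)=(t+1)^{1-h_j}(1+\log(t+1))^{p_j}.
\]
For experts, $F_j=1$. For $i\in\U$, put
\[
(q_i,d_i)=\begin{cases}(p_i,\ 1-h_i)&\text{if }h_i<1,\\ (p_i-1,\ p_i)&\text{if }h_i=1.\end{cases}
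\]
In the second case $p_i\ge G_{ii}\ge1$, so $d_i>0$ in both. By \eqref{eq:harm},
\begin{equation}\label{eq:f}
f_i(t):=(t+1)^{-h_i}(1+\log(t+1))^{q_i}=\prod_j\Big(\frac{F_j(t)}{t+1}\Big)^{w_{ij}}.
\end{equation}
Comparison with an integral gives
\begin{equation}\label{eq:Phi}
\Phi_i(t):=1+\sum_{s=0}^{t-1}f_i(s)\sim\frac{F_i(t)}{d_i}\longrightarrow\infty.
\end{equation}
We may therefore fix a deterministic $B\ge1$ with $f_i\le B$ and $B^{-1}\le\Phi_i/F_i\le B$, for all $\theta\ne\theta^*$ and $i\in\U$. Finally, \eqref{eq:odds} and \eqref{eq:f} give, for $i\in\U$,
\begin{equation}\label{eq:key}
\frac{r_{it}(\theta)}{f_i(t)}=\prod_j\Big(\frac{n_{jt}(\theta)}{F_j(t)}\Big)^{w_{ij}}\prod_j\Big(\frac{t+1}{n_{jt}(\theta^*)}\Big)^{w_{ij}}.
\end{equation}

The next result keeps the process within one random factor of these profiles at all times.

\begin{proposition}\label{prop:uniform}
Let $\kappa=2(H+2)^2$. There is a random variable $Z\ge2$ such that, for all $\theta\ne\theta^*$, $i\in\U$ and $t\ge0$,
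\[
Z^{-\kappa}\le\frac{r_{it}(\theta)}{f_i(t)}\le Z^\kappa,\qquad Z^{-\kappa}\le\frac{n_{it}(\theta)}{F_i(t)}\le Z^\kappa.
\]
Moreover $\Prob(Z>x)\le Cne^{-\lambda x}$, where $C,\lambda>0$ depend only on $m,\gamma,b,B$.
\end{proposition}
\begin{proof}
Let $D$ be the largest $D_i^\pm(\theta)$ over all agents and states, and let $Z=\max\{m,B,2T+D+6\}$. Lemmas~\ref{lem:count} and~\ref{lem:expert} give the tail bound. They also give $Z^{-1}\le n_{it}(\theta)/N_{it}(\theta)\le Z$ for all $i,t,\theta$, and $n_{k\infty}(\theta)\le Z$ for $k\in\J$. The rest of the proof is deterministic.

\emph{Step 1: the odds are bounded.} Fix $\theta\ne\theta^*$ and a horizon $t_0$. Let $u_j=\max_{t\le t_0}\log R_{jt}(\theta)$. Then $u_j\ge0$ because $R_{j0}=1$, and $u_k\le\log Z$ for $k\in\J$. For $i\in\U$ and $s\le t_0$, \eqref{eq:odds} gives $\mu_{is}(\theta)\le e^{(Wu)_i}\mu_{is}(\theta^*)$. Summing over $s$ and using $(Wu)_i\ge0$, we get
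\[
N_{it}(\theta)\le e^{(Wu)_i}N_{it}(\theta^*)\qquad(t\le t_0).
\]
Hence $u_i\le2\log Z+(Wu)_i$. By Lemma~\ref{lem:max}, every $u_j$ is at most $(2H+1)\log Z$. Since $t_0$ is arbitrary, $r_{it}(\theta)\le Z^{2H+1}$ for all $i\in\U$ and all $t$.

\emph{Step 2: the true state is declared at a linear rate.} For $t\ge T$, experts have $r_{kt}(\theta)\le1$. Since $1/\mu_{it}(\theta^*)=\sum_{\theta\in\Theta}r_{it}(\theta)$ and $m\le Z$, Step 1 gives
\begin{equation}\label{eq:true}
\mu_{it}(\theta^*)\ge Z^{-2H-2}\qquad(i\in[n],\ t\ge T).
\end{equation}
Thus $N_{it}(\theta^*)\ge Z^{-2H-2}(1+(t-T)_+)$. As $1+(t-T)_+\ge(t+1)/(T+1)\ge(t+1)/Z$, we obtain
\begin{equation}\label{eq:truecount}
1\le\frac{t+1}{n_{it}(\theta^*)}\le Z^{2H+4}\qquad(i\in[n],\ t\ge0).
\end{equation}

\emph{Step 3: false states follow their profiles.} Fix $\theta\neq\theta^*$ and $t_0$ again, and let $v_j=\max_{t\le t_0}|\log(n_{jt}(\theta)/F_j(t))|$. For experts, $v_k\le\log Z$. For $i\in\U$ and $s\le t_0$, \eqref{eq:key} and \eqref{eq:truecount} give
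\begin{equation}\label{eq:sandwich}
e^{-(Wv)_i}\le\frac{r_{is}(\theta)}{f_i(s)}\le Z^{2H+4}e^{(Wv)_i}.
\end{equation}
Let $t\le t_0$. Since $\mu_{is}(\theta)\le r_{is}(\theta)$, we have $N_{it}(\theta)\le Z^{2H+4}e^{(Wv)_i}\Phi_i(t)$. In the other direction, \eqref{eq:true} gives
\[
N_{it}(\theta)\ge Z^{-2H-2}e^{-(Wv)_i}\Big(1+\sum_{T\le s<t}f_i(s)\Big)\ge Z^{-2H-4}e^{-(Wv)_i}\Phi_i(t).
\]
The last step uses $\Phi_i(t)\le\Phi_i(T)\big(1+\sum_{T\le s<t}f_i(s)\big)$ and $\Phi_i(T)\le B(T+1)\le Z^2$.

Passing from $N_{it}$ to $n_{it}$ and from $\Phi_i$ to $F_i$ costs a factor $Z$ each. So $v_i\le(2H+6)\log Z+(Wv)_i$. By Lemma~\ref{lem:max}, every $v_j$ is at most $(2H^2+6H+1)\log Z$. This proves the bound on the counts. Substituting it into \eqref{eq:sandwich} proves the bound on the odds, since $2H^2+8H+5\le\kappa$.
\end{proof}

We can now identify the limit.

\begin{theorem}\label{thm:main}
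Assume \eqref{eq:R}, which by Theorem~\ref{thm:01} is equivalent to almost sure learning by all agents. For $\theta\ne\theta^*$ and $i\in\U$, let
\[
K_i=\prod_{j\in\U}d_j^{-G_{ij}}\prod_{k\in\J}n_{k\infty}(\theta)^{\eta_{ik}}.
\]
Then, almost surely and in $L^s$ for every $1\le s<\infty$,
\[
\frac{\mu_{it}(\theta)}{t^{-h_i}(\log t)^{q_i}}\longrightarrow d_iK_i,\qquad
\frac{n_{it}(\theta)}{t^{1-h_i}(\log t)^{p_i}}\longrightarrow K_i.
\]
In particular, $\Prob(c_{it}=\theta)\sim d_i\,\E[K_i]\,t^{-h_i}(\log t)^{q_i}$, with $0<\E[K_i]<\infty$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:01} and Lemma~\ref{lem:count}(ii), almost surely $\mu_{jt}(\theta^*)\to1$ and $n_{jt}(\theta^*)/t\to1$ for all $j$. So \eqref{eq:key} becomes
\begin{equation}\label{eq:asym}
\frac{\mu_{it}(\theta)}{f_i(t)}=(1+o(1))\prod_j\Big(\frac{n_{jt}(\theta)}{F_j(t)}\Big)^{w_{ij}}\qquad(i\in\U).
\end{equation}
Let $\overline y_j$ and $\underline y_j$ be the upper and lower limits of $\log(n_{jt}(\theta)/F_j(t))$. For experts, both equal $\log n_{j\infty}(\theta)$. For the other agents they are finite by Proposition~\ref{prop:uniform}.

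For $i\in\U$, the same proposition and Lemma~\ref{lem:count}(i) give $N_{it}(\theta)\to\infty$. Hence $n_{it}(\theta)\sim N_{it}(\theta)$ by Lemma~\ref{lem:count}(ii). By \eqref{eq:Phi}, the Stolz--Ces\`aro inequality and \eqref{eq:asym},
\[
d_ie^{\overline y_i}=\limsup_t\frac{N_{it}(\theta)}{\Phi_i(t)}\le\limsup_t\frac{\mu_{it}(\theta)}{f_i(t)}\le e^{(W\overline y)_i}.
\]
In the same way, $d_ie^{\underline y_i}\ge e^{(W\underline y)_i}$. Lemma~\ref{lem:max} with $g_j=-\log d_j$ now gives $\overline y_i\le\log K_i\le\underline y_i$. This is the almost sure limit of the counts.

Write $y=\overline y=\underline y$. The two inequalities above give $e^{(Wy)_i}=d_iK_i$, so \eqref{eq:asym} gives the limit of the beliefs.

Both $\mu_{it}(\theta)/f_i(t)$ and $n_{it}(\theta)/F_i(t)$ are at most $Z^\kappa$, which has moments of all orders. Dominated convergence gives convergence in $L^s$. The last claim follows from $\Prob(c_{it}=\theta)=\E\mu_{i,t-1}(\theta)$.
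\end{proof}

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:R}, and let $\theta\ne\theta^*$ and $i\in\U$.

(i) Under the rule \eqref{eq:JAJ} of \cite{JAJ}, $h_i$ is the probability that the Markov chain with matrix $A$, started at $i$, enters $\J$ before it takes a self-loop. Almost surely, $n_{it}(\theta)\sim K_it^{1-h_i}$ and
\[
\lim_{t\to\infty}t^{h_i}\mu_{it}(\theta)=(1-h_i)\prod_{j\in\U}(1-h_j)^{-G_{ij}}\prod_{k\in\J}n_{k\infty}(\theta)^{\eta_{ik}}.
\]

(ii) If $W$ is stochastic, then $\tau_i$ is the mean hitting time of $\J$ from $i$. Almost surely,
\[
n_{it}(\theta)\sim K_i(\log t)^{\tau_i},\qquad \mu_{it}(\theta)\sim\tau_iK_i\frac{(\log t)^{\tau_i-1}}{t}.
\]
\end{corollary}
\begin{proof}
In (i), $h_j\le1-a_{jj}<1$ on $\U$, so $p_j=q_j=0$. In (ii), the walk is never killed, so $h_j=1$ and $p_j=\tau_j$.
\end{proof}

Given who the experts are, the signals affect these asymptotics only through the integers $n_{k\infty}(\theta)\ge1$. More accurate signals therefore cannot improve the exponent. For comparison, the proof in \cite{JAJ} starts from the exponent $1/4$ at the experts and multiplies by edge weights along shortest paths. The resulting exponent is at most $h_i/4$.

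Part (ii) suggests a simple change to the rule of \cite{JAJ}: take $W=A$, so that each agent also gives weight $a_{ii}$ to her own past declarations. Her mistakes then grow polylogarithmically. By Remark~\ref{rem:sharp}, no larger total weight is safe on all networks.

\subsection{The time needed for learning}

The exponent $h_i$ can be exponentially small in $n$. To turn this into a bound on learning time, we need constants that depend neither on $n$ nor on the signals.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:R}. For all $\theta\ne\theta^*$, $i\in\U$ and $t\ge1$,
\[
\Prob(c_{it}\ne\theta^*)\ge\tfrac12\,12^{1-\tau_i}\,t^{-h_i}.
\]
\end{proposition}
\begin{proof}
Let $u_j=\max_{s<t}\log(1/R_{js}(\theta))$, so that $0\le u_j\le\log t$. For $j\in\U$ and $s<t$, we have $r_{js}(\theta)\ge e^{-(Wu)_j}$, and hence $N_{js}(\theta^*)\le e^{(Wu)_j}N_{js}(\theta)$. By Lemma~\ref{lem:count}(i),
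\[
u_j\le\log(2+D_j^+(\theta^*))+\log(2+D_j^-(\theta))+(Wu)_j.
\]
Since $\E D_j^+(\theta^*)\le1$ and $\E D_j^-(\theta)\le2$, Jensen's inequality gives $\E u_j\le\log12+(W\E u)_j$. Lemma~\ref{lem:max} yields $\E u_j\le\tau_j\log12+h_j\log t$ for all $j$. By \eqref{eq:harm},
\[
\E(Wu)_i\le(\tau_i-1)\log12+h_i\log t.
\]
Finally,
\[
1-\mu_{i,t-1}(\theta^*)\ge\frac{r_{i,t-1}(\theta)}{1+r_{i,t-1}(\theta)}\ge\tfrac12e^{-(Wu)_i}.
\]
Take expectations and apply Jensen's inequality again.
\end{proof}

Define the \emph{learning time} as the first $t$ at which $\Prob(c_{it}\ne\theta^*)<1/48$ for all $i$.

\begin{corollary}\label{cor:time}
Fix $m$, $\gamma$ and $a\in(0,1/2]$. Consider the rule \eqref{eq:JAJ} on strongly connected networks of $n$ agents in which every false state has an expert and every positive entry of $A$ is at least $a$. The worst-case learning time is $\exp(\exp(\Theta(n)))$.
\end{corollary}
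\begin{proof}
For the lower bound, take the directed cycle with $a_{ii}=a_{i,i-1}=1/2$ (indices modulo $n$), and let agent 1 be the only expert. Then $h_n=2^{1-n}$ and $\tau_n\le2$. By Proposition~\ref{prop:lower}, agent $n$ errs with probability at least $1/48$ in every round $t\le2^{2^{n-1}}$.

For the upper bound, note that $H\le1/a$ and that $a^{n-1}\le h_i\le1-a$ on $\U$. We may take $b=a$ and $B=1+1/a$. Proposition~\ref{prop:uniform} then gives $\E Z^\kappa=O(n)$. Together with Lemma~\ref{lem:expert} for the experts, it follows that $\Prob(c_{it}\ne\theta^*)\le C'n\,t^{-a^{n-1}}$, where $C'$ depends only on $m,\gamma,a$. This is below $1/48$ once $\log t>a^{1-n}\log(48C'n)$.
\end{proof}

\subsection{Learning with finitely many mistakes}

By Theorem~\ref{thm:main}, a non-expert makes infinitely many mistakes under \eqref{eq:rule}, whatever admissible weights are used. We close by showing that sampling itself does not force this. Fast learning under limited communication is known in other models \cite{SM,Brandl}. In the rule below every message is a belief sample, agents may be individually uninformed, and each knows only her own weights and likelihoods.

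Let $W$ be stochastic, and take all $b_i=1$ in the definition of $\J$. Write $\delta_\theta$ for the point mass at $\theta$, and define
\[
\pi_{it}(\theta)=\frac{\mu^P_{it}(\theta)}{\max_{\theta'}\mu^P_{it}(\theta')},\qquad
\Pi_{it}(\theta,\cdot)=\pi_{it}(\theta)\,\delta_\theta+(1-\pi_{it}(\theta))\,\mu^P_{it}.
\]
Starting from uniform beliefs $\mu_{i0}$, replace \eqref{eq:rule} by
\begin{equation}\label{eq:new}
\mu_{it}=\sum_jw_{ij}\,\Pi_{it}(c_{jt},\cdot)\quad(t\ge1),\qquad c_{i,t+1}\sim\mu_{it}\quad(t\ge0).
\end{equation}
In words, an agent picks a neighbor's latest declaration and keeps it with probability equal to its relative likelihood. Otherwise she redraws from her private belief. The idea of testing a copied hypothesis against one's own data appears in \cite{Bishop,Krafft}. Our proof follows opinions backward in time, as in the duality for the voter model \cite{HL}.

\begin{theorem}\label{thm:fast}
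Assume \eqref{eq:R}, and let $M=(\lceil2H\rceil+1)\lceil\log_2(2m)\rceil$. Under \eqref{eq:new}, for every agent $i$ and all integers $0\le s\le t$,
\[
\Prob(c_{i,t+1}\ne\theta^*)\le2nm\,e^{-\gamma s}+\Big(1-\frac1{4m}\Big)^{\lfloor(t-s)/M\rfloor}.
\]
Her expected total number of mistakes is at most $1+(1+\log(2nm))/\gamma+4mM$. Almost surely, $\mu_{it}=\delta_{\theta^*}$ for all large $t$.
\end{theorem}
\begin{proof}
Let $T'\ge0$ be the least integer such that $\Lambda_{kt}(\theta)\le1/2$ for all $t\ge T'$, all $\theta$ and all $k\in\J$. Each $\Lambda_{kt}(\theta)^{1/2}$ is a supermartingale. The maximal inequality and \eqref{eq:bhat} give $\Prob(T'>s)\le2nm\,e^{-\gamma s}$. For $t\ge T'$ and every agent $j$,
\begin{equation}\label{eq:good}
\pi_{jt}(\theta^*)=1,\qquad\mu^P_{jt}(\theta^*)\ge1/m,\qquad\pi_{jt}(\theta)\le1/2\ \text{ if }j\in\J.
\end{equation}

Condition on all the signals. Let $\nu_{it}$ be the conditional law of $c_{i,t+1}$, written as a row vector. By \eqref{eq:new}, $\nu_{it}=\sum_jw_{ij}\nu_{j,t-1}\Pi_{it}$. Let $t\ge T'$ and $k=t-T'$, and let $X_0=i,X_1,\dots$ be an independent Markov chain with matrix $W$. Iterating gives
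\[
\nu_{it}=\E_X\big[\nu_{X_k,t-k}\,\Pi_{X_{k-1},t-k+1}\cdots\Pi_{X_0,t}\big].
\]
For a fixed path, the product is the law of an opinion passed through the agents $X_{k-1},\dots,X_0$, each of whom keeps or redraws it. By \eqref{eq:good}, the opinion $\theta^*$ is always kept.

Cut $X_0,\dots,X_{k-1}$ into $\lfloor k/M\rfloor$ blocks of length $M$ and a remainder. Call a block \emph{complete} if it meets $\J$ for every $\theta\ne\theta^*$. By \eqref{eq:good}, a false opinion entering a complete block is redrawn there with probability at least $1/2$. The first redraw gives $\theta^*$ with probability at least $1/m$. So if there are $L$ complete blocks, the final opinion is false with probability at most $(1-1/(2m))^L$.

By Markov's inequality, from any start, $\lceil2H\rceil+1$ consecutive positions of $X$ avoid $\J$ with probability at most $1/2$. Hence, given the earlier blocks of $X$, a block avoids $\J$ with probability at most $1/(2m)$, and it is complete with probability at least $1/2$. Therefore
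\[
1-\nu_{it}(\theta^*)\le\E_X\Big(1-\frac1{2m}\Big)^L\le\Big(1-\frac1{4m}\Big)^{\lfloor(t-T')/M\rfloor}\qquad(t\ge T').
\]
Splitting on the event $\{T'>s\}$ gives the first claim. Summing over $t$ bounds the expected number of mistakes by $\E T'+4mM$, and the tail bound gives $\E T'\le1+(1+\log(2nm))/\gamma$. In particular, all agents eventually declare only $\theta^*$. By \eqref{eq:new} and \eqref{eq:good}, their beliefs then equal $\delta_{\theta^*}$.
\end{proof}

On the cycle of Corollary~\ref{cor:time} with $W=A$, we have $H=2(n-1)$. For fixed $m$ and $\gamma$, the learning time of \eqref{eq:new} is therefore $O(n)$, whereas that of \eqref{eq:JAJ} exceeds $2^{2^{n-1}}$.

\begin{thebibliography}{99}
\bibitem{Freedman} D.~Freedman, ``Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product,'' \emph{Ann. Probab.}, vol.~1, 1973.
\end{thebibliography}

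\end{document}
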